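# Efficient-UCBV Revisited: A Counterexample and a Tight Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Mukherjee, Naveen, Sudarsanam and Ravindran (2018) state that their bandit algorithm EUCBV has gap-dependent regret $O(K\sigma_{\max}^2\log(T\Delta^2/K)/\Delta)$ and gap-independent regret $O(\sqrt{KT})$. **Their main theorem is false as stated, so it cannot be proved at full strength.** A two-armed example shows that no algorithm satisfies it. For the unchanged algorithm, we prove the theorem with one replacement: $320\sigma_i^2\log(T\Delta_i^2/K)$ becomes $17\log(T/K)$. This recovers the original inequality when neither the variances nor the gaps are too small. The proof needs no concentration of variance estimates and no summation over rounds. A lower bound shows that the new leading term has the correct order, and that the worst-case regret of EUCBV over long horizons is $\Theta(\sqrt{KT\log T})$.

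## 1 Introduction

A stochastic multi-armed bandit has $K\ge2$ arms. Each pull of arm $i$ returns an independent reward in $[0,1]$ with mean $r_i$ and variance $\sigma_i^2$. One arm, denoted $*$, has the unique largest mean $r^*$. Write $\Delta_i=r^*-r_i$ and $\Delta=\min_{i\ne *}\Delta_i$. A learner that pulls arm $i$ a total of $z_i(T)$ times in $T$ timesteps has regret

$$R_T=\sum_{i}\Delta_i z_i(T).$$

Theorem 1 of Mukherjee et al. (2018) asserts that, for $T\ge K^{2.4}$ and all $b\ge\sqrt{e/T}$, EUCBV with $\rho=\frac12$ and $\psi=T/K^2$ satisfies

$$\mathbb E[R_T]\le\sum_{i:\Delta_i>b}\left\{\frac{C_0K^4}{T^{1/4}}+\Delta_i+\frac{320\sigma_i^2\log(T\Delta_i^2/K)}{\Delta_i}\right\}+\sum_{i:0<\Delta_i\le b}\frac{C_2K^4}{T^{1/4}}+T\max_{i:0<\Delta_i\le b}\Delta_i. \tag{1}$$

Here $C_0,C_2$ are constants, and an empty maximum is zero. We examine how much of (1) can be saved.

### 1.1 Related Work

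Lai and Robbins (1985) and Burnetas and Katehakis (1996) proved logarithmic regret lower bounds by changing the distribution of one arm. Our counterexample is an elementary case of that idea. UCB1 (Auer, Cesa-Bianchi and Fischer 2002) has logarithmic regret, and we use its method of counting pulls. The threshold $b$ comes from UCB-Improved (Auer and Ortner 2010).

UCBV (Audibert, Munos and Szepesvári 2009) has regret $O(\sum_{i\ne *}(\sigma_i^2/\Delta_i+1)\log T)$. Unlike (1), this retains a logarithmic term when the variances vanish. KL-UCB-switch (Garivier et al. 2022) is both asymptotically optimal and minimax optimal for rewards in $[0,1]$.

The closest analyses to ours concern UCB without elimination. Ren and Zhang (2024) bound its regret through the probability of crossing a square-root boundary. Kalvit and Zeevi (2021) and Han, Khamaru and Zhang (2024) show that its worst-case regret carries a factor $\sqrt{\log T}$. Our lower bound adapts their idea of comparing the indices of different arms.

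Our Lemma 1 is a standard peeling bound (compare Garivier 2013). The gain from controlling several deviations jointly appears in Kaufmann and Koolen (2021). We know of no earlier refutation or repair of (1).

### 1.2 Our Contributions

We refute (1), prove a corrected inequality under the same hypotheses, and give a lower bound of the same order. Table 1 summarizes the results.

**Table 1: Leading regret terms for EUCBV over long horizons**

| | Gap-Dependent | Gap-Independent |
|---|---|---|
| Stated in 2018 (false) | $\sum_i\sigma_i^2\log(T\Delta_i^2/K)/\Delta_i$ | $\sqrt{KT}$ |
| Upper bound here | $\sum_i\log(T/K)/\Delta_i$ | $\sqrt{KT\log T}$ |
| Lower bound here | $\sum_i\min\{\log T/\Delta_i,\ T\Delta_i/K\}$ | $\sqrt{KT\log T}$ |

Section 2 recalls the algorithm. Section 3 states the results and Section 4 proves them. Section 5 gives further counterexamples and Section 6 concludes. The lemmas and the corollary are proved in the Appendix (Section 7).

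## 2 Algorithm: Efficient UCB Variance

**2.1 Notations:** Let $X_{i,1},X_{i,2},\dots$ be the rewards of arm $i$, drawn in advance, and let $\bar X_{i,z}$ be the average of the first $z$. At any moment, $z_i$, $\hat r_i$ and $\hat v_i$ denote the pull count, sample mean and sample variance of arm $i$. The sample variance has divisor $z_i$, so $0\le\hat v_i\le\frac14$. For $\rho=\frac12$ and $\psi=T/K^2$, the quantities used in round $m$ are

$$\epsilon_m=2^{-m},\qquad \ell_m=\log\frac{T^2\epsilon_m}{K^2},\qquad n_m=\left\lceil\frac{\log(T^2\epsilon_m^2/K^2)}{2\epsilon_m}\right\rceil,$$

$$c_i=\sqrt{\frac{(\hat v_i+2)\ell_m}{8z_i}},\qquad u_i=\hat r_i+c_i,\qquad l_i=\hat r_i-c_i.$$

We call $u_i$ the *index* of arm $i$.

**2.2 The algorithm:** Set $M=\lfloor\frac12\log_2(T/e)\rfloor$, $m=0$ and $N_0=Kn_0$. The active set $B$ initially contains all arms, and each is pulled once. At each timestep $t=K+1,\dots,T$, EUCBV performs three steps.

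1. **Selection.** Pull an arm of $B$ with the largest index, breaking ties arbitrarily.
2. **Elimination test.** Remove every $i\in B$ with $u_i<\max_{j\in B}l_j$.
3. **Reset.** If $t\ge N_m$ and $m\le M$, set $N_{m+1}=t+|B|n_{m+1}$ and increase $m$ by one.

A sole surviving arm is thus played until time $T$. Values "at a selection" are those just before the pull. For a removed arm we continue to define $u_i$, using its final statistics and the current $\ell_m$. Its index can then only decrease.

## 3 Main Results

**Proposition 1 (Impossibility).** *For any constants $C_0,C_2$, no algorithm satisfies (1) on all two-armed instances for all large $T$.*

The original argument introduces the variance through its Lemma 6, which is applied in the form $16(4\sigma_i^2+4)\le320\sigma_i^2$. This fails whenever $\sigma_i^2<\frac14$. Example 2 in Section 5 shows that deleting this step is not enough, because the logarithm must change too. Our main result makes both corrections.

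**Theorem 1 (Gap-Dependent Bound).** *There is an absolute constant $C_0$ such that, for $T\ge K^{2.4}$ and all $b\ge0$, EUCBV with $\rho=\frac12$ and $\psi=T/K^2$ satisfies*

$$\mathbb E[R_T]\le\sum_{i:\Delta_i>b}\left\{\frac{C_0K^4}{T^{1/4}}+\Delta_i+\frac{17\log(T/K)}{\Delta_i}\right\}+\sum_{i:0<\Delta_i\le b}\frac{C_0K^4}{T^{1/4}}+T\max_{i:0<\Delta_i\le b}\Delta_i.$$

*Proof outline.* In late rounds, Hoeffding's inequality bounds the failure probability of one confidence bound only by about $KT^{-3/4}$. This is too large to multiply by $T$. Two failures have probability at most about $K^2T^{-3/2}$, which is small enough.

We therefore work on an event that permits one failure. On this event the largest active index never falls below the second-best mean, which settles every arm with $\Delta_i\ge2\Delta$. One further estimate, for the optimal arm alone, settles the remaining arms. ∎

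*Discussion:* Theorem 1 implies (1), with its constant $320$, whenever

$$320\sigma_i^2\log(T\Delta_i^2/K)\ge17\log(T/K)\quad\text{for all }i\text{ with }\Delta_i>b.$$

This holds if $b\ge(K/T)^{1/4}$ and those arms have $\sigma_i^2\ge\frac19$. It also holds for large $T$ on every fixed instance whose sub-optimal arms have $\sigma_i^2>17/320$. We have not optimized $C_0$, and the bound is trivial for $T<K^4$.

**Theorem 2 (Lower Bound).** *There is an absolute constant $T_0$ such that, for $T\ge\max\{T_0,K^4\}$ and on every instance, EUCBV with the same parameters satisfies*

$$\mathbb E[R_T]\ge\frac1{2400}\sum_{i\ne *}\min\left\{\frac{\log T}{\Delta_i},\frac{T\Delta_i}{K}\right\}.$$

*Discussion:* Suppose that $T\ge\max\{T_0,K^{16}\}$ and $\Delta\ge\sqrt{K\log T/T}$. The two theorems then give $\mathbb E[R_T]=\Theta(\sum_{i\ne *}\log T/\Delta_i)$, whatever the variances are. The variances matter so little because they enter the radius only through $\hat v_i+2\in[2,\frac94]$.

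**Corollary 1 (Gap-Independent Bound).** *For $T\ge\max\{T_0,K^6\}$, the worst-case expected regret of EUCBV with these parameters is $\Theta(\sqrt{KT\log T})$.*

## 4 Proofs

We begin with some notation and four lemmas. Until the end of Lemma 4, and in the proofs of the lemmas, assume

$$T\ge\max\{T_0,K^4\}, \tag{2}$$

where $T_0$ is a sufficiently large absolute constant. The letter $C$ denotes absolute constants that do not depend on $T_0$. Put

$$\Lambda=\log\frac TK,\qquad L=\log\frac{T^{3/2}}{2K^2},\qquad w(z)=\sqrt{\frac L{4z}}.$$

By (2), we have $\log(T/2)\le L\le\frac32\Lambda$ and $2\Lambda\le\frac32(L+\log2)\le\frac{25}{16}L$. Since $m\le M+1$, we also have $L\le\ell_m\le2\Lambda$. The factor $\gamma=\sqrt{\ell_m/L}$, which is common to all arms, therefore satisfies

$$1\le\gamma\le\tfrac54,\qquad \gamma\,w(z_i)\le c_i\le\tfrac{17}{16}\gamma\,w(z_i). \tag{3}$$

Define the $2K$ *deviations*

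$$A_i=\max_{1\le z\le T}\frac{(\bar X_{i,z}-r_i)_+}{w(z)},\qquad D_i=\max_{1\le z\le T}\frac{(r_i-\bar X_{i,z})_+}{w(z)}.$$

At all times,

$$u_i\ge r_i+(1-D_i)w(z_i),\qquad l_i\le r_i+(A_i-1)w(z_i). \tag{4}$$

Let $G$ be the event that **every two of the $2K$ deviations have sum at most $1.9$**. On $G$, (3) gives

$$u_i\le r_i+\tfrac{13}4w(z_i). \tag{5}$$

Finally, say that a sub-optimal arm $i$ *overruns* if it is selected when $z_i\ge q_i:=16\Lambda/\Delta_i^2$.

**Lemma 1.** *For $1\le p\le q$, $x\ge0$ and either choice of sign,*

$$\mathbb P\left(\exists z\in[p,q]:\ \pm2\sqrt z\,(\bar X_{i,z}-r_i)\ge x\right)\le\bigl(4+x\log(q/p)\bigr)e^{-x^2/2}.$$

*In particular, each deviation $Y$ satisfies $\mathbb P(Y\ge y)\le CL^{3/2}e^{-y^2L/2}$ for $0\le y\le2$.*

**Lemma 2.** $\mathbb P(G^c)\le K^4T^{-5/4}$.

**Lemma 3.** *On $G$:*

*(i) If $*$ is removed, then $u_*<r^*-\Delta$ at that test and ever after.*

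*(ii) At every selection, the selected arm has index at least $r^*-\Delta$.*

**Lemma 4.** *On $G$, only arms with $\Delta_i<2\Delta$ can overrun. Moreover,*

$$\mathbb P(G\text{ holds and some arm overruns})\le\frac{K\Lambda}{4T\Delta}.$$

These lemmas are proved in Sections 7.1–7.4.

### Proof of Proposition 1

Take $b=\frac18$ and let arm 1 always pay $\frac12$. In instance I, arm 2 always pays $0$. In instance II, arm 2 is Bernoulli with mean $\frac34$. The sub-optimal arm has variance zero in both instances. As $T\to\infty$, (1) therefore bounds the expected regret by $\frac12+o(1)$ in I and by $\frac14+o(1)$ in II.

In I this gives $\mathbb E[z_2(T)]\le\frac32$ for large $T$. By Markov's inequality, $\mathbb P(z_2(T)\le1)\ge\frac14$.

Run the algorithm on II with the same internal randomness. With probability $\frac14$, independently of that randomness, the first reward of arm 2 is $0$. In that case a run on I with $z_2(T)\le1$ is reproduced exactly. The expected regret in II is thus at least $\frac1{16}\cdot\frac{T-1}4$, a contradiction. ∎

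### Proof of Theorem 1

The terms containing $C_0$ add up to $(K-1)C_0K^4/T^{1/4}$. Take $C_0\ge\max\{2,T_0^{5/4}\}$. If (2) fails, this sum is at least $T\ge R_T$, so we may assume (2).

Let $\beta=\max_{i:0<\Delta_i\le b}\Delta_i$ and $J=\{i:b<\Delta_i<2\Delta\}$. We will show that

$$\mathbb E[R_T]\le\frac{K^4}{T^{1/4}}+\sum_{i:\Delta_i>b}\left(\Delta_i+\frac{17\Lambda}{\Delta_i}\right)+T\beta. \tag{6}$$

By Lemma 2, the event $G^c$ contributes at most $K^4/T^{1/4}$. On $G$, the arms with $\Delta_i\le b$ together cost at most $T\beta$. A sub-optimal arm that does not overrun is pulled at most $q_i+1$ times. By Lemma 4, the overrunning arms with $\Delta_i>b$ lie in $J$, so together they cost at most $2T\Delta$. Using the probability bound of that lemma,

$$\mathbb E[R_T]\le\frac{K^4}{T^{1/4}}+\sum_{i:\Delta_i>b}\left(\Delta_i+\frac{16\Lambda}{\Delta_i}\right)+T\beta+\frac{K\Lambda}2\,\mathbf 1\{J\ne\emptyset\}.$$

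It remains to absorb the last term when $J\ne\emptyset$.

**Case (a): $b<\Delta$ or $\Delta\le1/K$.** Here $\sum_{i:\Delta_i>b}1/\Delta_i\ge K/2$. Indeed, if $b<\Delta$, the sum has $K-1$ terms, each at least $1$. If $\Delta\le1/K$, any arm of $J$ contributes more than $K/2$. This proves (6).

**Case (b): $b\ge\Delta>1/K$.** Apply Case (a) with threshold $0$. Since $K^3\le T^{3/4}$ and $T\ge T_0$,

$$\mathbb E[R_T]-\frac{K^4}{T^{1/4}}\le K+17K^2\Lambda\le\frac TK\le T\beta.$$

This again proves (6). ∎

### Proof of Theorem 2

Let $H\subseteq G$ be the event that all deviations are at most $\frac34$. By Lemma 1 and (2),

$$\mathbb P(H^c)\le CKL^{3/2}e^{-9L/32}\le CL^{3/2}T^{-1/32}\le\tfrac12.$$

Assume that $H$ holds. Some arm receives at least $T/K$ pulls, and at its last selection its count is at least $s:=T/(2K)$. By (5), every active arm then has $u_i\le r^*+\frac{13}4w(s)$. Removed arms satisfy this too, because by (4) no lower bound $l_j$ ever exceeds $r^*$.

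On the other hand, (4) gives $u_i\ge r_i+\frac14w(z_i)$. Hence, for every $i\ne *$,

$$w(z_i(T))\le4\Delta_i+13w(s)\le17\max\{\Delta_i,w(s)\},$$

and so

$$z_i(T)\ge\frac1{289}\min\left\{\frac L{4\Delta_i^2},\frac T{2K}\right\}.$$

Multiply by $\Delta_i$ and sum over $i$. The theorem follows from $\mathbb P(H)\ge\frac12$, $L\ge\log(T/2)$ and $T\ge T_0$. ∎

## 5 Examples

Theorem 2 shows that each improvement claimed for EUCBV fails separately, even when all variances are positive.

**Example 1 (The variance factor):** Take two Bernoulli arms with means $1-p$ and $p$, where $0<p\le\frac14$, and let $b=\frac14$. Both variances equal $p(1-p)$. The right side of (1) is at most $(320p+o(1))\log T/\Delta$, whereas the expected regret is at least $\log T/(2400\Delta)$ for large $T$. Thus (1) fails at $p=10^{-6}$. Taking $p$ smaller defeats any other constant in place of $320$, even if $\sigma_i^2$ is replaced by $\sigma_{\max}^2$.

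**Example 2 (The logarithm):** Take two Bernoulli arms with means $\frac12+\Delta$ and $\frac12$, where $\Delta=\sqrt{\log T/T}$, and let $b=\sqrt{e/T}$. The sub-optimal arm has the largest possible variance. The right side of (1) is $O(\sqrt{T/\log T}\,\log\log T)$, whereas the expected regret is $\Omega(\sqrt{T\log T})$.

**Example 3 (The gap-independent claim):** Corollary 1 of Mukherjee et al. (2018) states the bound $C_3K^5/T^{1/4}+80\sqrt{KT}$ when all gaps equal $\sqrt{K\log K/T}$. On such instances Theorem 2 gives expected regret at least $\sqrt{KT\log K}/4800$. The stated bound therefore fails for a sufficiently large fixed $K$ as $T\to\infty$.

## 6 Conclusion and Future Works

Inequality (1) is false in general. Over long horizons EUCBV has the same order of regret as UCB1, both on fixed instances and in the worst case. These results do not contradict its reported empirical performance, which also depends on constant factors. It would be useful to reduce the term $K^4/T^{1/4}$, so that the upper bound becomes informative for shorter horizons.

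## 7 Appendix

We use three classical facts. The first two can be found in Chapter 2 of Boucheron, Lugosi and Massart (2013), and the third is due to Ville (1939).

- **Hoeffding's lemma.** If $Z$ has mean zero and lies in an interval of length $2$, then $\mathbb E e^{\lambda Z}\le e^{\lambda^2/2}$ for all real $\lambda$.
- **Harris's inequality.** If an event $E$ is increasing and an event $F$ is decreasing in finitely many independent real random variables, then $\mathbb P(E\cap F)\le\mathbb P(E)\mathbb P(F)$.
- **Ville's inequality.** A nonnegative supermartingale started at $1$ ever reaches $a>0$ with probability at most $1/a$.

### 7.1 Proof of Lemma 1

We may assume $x>0$. Put $W_z=\pm2z(\bar X_{i,z}-r_i)$. By Hoeffding's lemma, $\exp(\lambda W_z-\lambda^2z/2)$ is a supermartingale for each $\lambda$. Consider the values

$$\lambda_k=\frac{x e^{-k/x}}{\sqrt p},\qquad 0\le k\le\left\lceil\tfrac x2\log(q/p)\right\rceil.$$

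For $z\in[p,q]$, the choice $k=\lceil\frac x2\log(z/p)\rceil$ gives $\lambda_k\sqrt z\in[xe^{-1/x},x]\subseteq[x-1,x]$. If $W_z\ge x\sqrt z$, then

$$\lambda_kW_z-\frac{\lambda_k^2z}2\ge\frac{x^2-(x-\lambda_k\sqrt z)^2}2\ge\frac{x^2-1}2.$$

Apply Ville's inequality to each of the at most $2+\frac x2\log(q/p)$ values of $k$, and use $\sqrt e<2$. For the last assertion, take $p=1$, $q=T$ and $x=y\sqrt L$. ∎

### 7.2 Proof of Lemma 2

Any two deviations $Y,Y'$ satisfy

$$\mathbb P(Y\ge y,\ Y'\ge y')\le\mathbb P(Y\ge y)\,\mathbb P(Y'\ge y').$$

For different arms this follows from independence. For the pair $A_i,D_i$ it is Harris's inequality, since $A_i$ increases and $D_i$ decreases with each reward.

Suppose $Y+Y'>1.9$. Then $Y\ge k/20$ and $Y'\ge(37-k)/20$ for $k=\min\{\lfloor20Y\rfloor,37\}$. The squares of these thresholds sum to at least $1.85^2/2>1.7$. Lemma 1 and a union bound over the pairs and the 38 values of $k$ give

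$$\mathbb P(G^c)\le CK^2L^3e^{-0.85L}\le CK^{3.7}L^3T^{-1.275}\le K^4T^{-5/4}.\qquad∎$$

### 7.3 Proof of Lemma 3

**(i)** Suppose that $*$ is removed because $u_*<l_j$ for an active arm $j\ne *$. It suffices to prove $u_*<r_j$, since the index of a removed arm never increases. Suppose instead that $r_j\le u_*$. Write $w_j=w(z_j)$ and $w_*=w(z_*)$. By (4),

$$r_j\le u_*<r_j+(A_j-1)w_j. \tag{7}$$

Thus $A_j>1$, and on $G$ both $D_*$ and $D_j$ are less than $0.9$.

If $z_*\le z_j$, then (4) gives $u_*\ge r_j+(1-D_*)w_j$. With (7) this yields $A_j+D_*>2$, which contradicts $G$.

Now let $z_*>z_j$. From $l_j>u_*>0$ we get $w_j\le c_j<1$, so $z_*>z_j>L/4$. Use primes for values at the most recent selection of $*$. That pull changed its sample mean by at most $1/z_*\le4w_*/L$. By (3), and since $\gamma'/16\le5/64<0.1$, we have for $T_0$ large

$$u_*'\le\hat r_*+\left(\frac4L+\frac{17}{16}\gamma'\sqrt{\frac{z_*}{z_*-1}}\right)w_*\le\hat r_*+(\gamma'+0.1)w_*\le u_*+(\gamma'-0.9)w_j.$$

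Arm $j$ was active at that selection and had $z_j'\le z_j$, so

$$u_*'\ge u_j'\ge r_j+(\gamma'-D_j)w_j.$$

Together these give $u_*\ge r_j+(0.9-D_j)w_j$. With (7) this yields $A_j+D_j>1.9$, which again contradicts $G$.

**(ii)** If $D_*\le1$, then $u_*\ge r^*$ at all times by (4). By (i), arm $*$ is never removed, and the claim follows.

If $D_*>1$, all other deviations are less than $0.9$. Hence $l_j\le r_j\le u_j$ at all times for every $j\ne *$. Fix an arm $a$ with $r_a=r^*-\Delta$. The claim holds while $a$ is active, and only $*$ can remove $a$. If this happens when $z_*=z$, then

$$r_a\le u_a<l_*\le r^*-(1-A_*)w(z).$$

On $G$ we have $D_*-1\le1-A_*$. At that test and ever after, therefore,

$$u_*\ge r^*-(D_*-1)w(z_*)\ge r^*-(1-A_*)w(z)>r_a.$$

By (i), arm $*$ remains active, and the claim continues to hold. ∎

### 7.4 Proof of Lemma 4

Work on $G$. Since $L\le\frac32\Lambda$, we have $\frac{13}4w(q_i)\le\frac{13}4\sqrt{3/128}\,\Delta_i<\Delta_i/2$. By (5), an overrunning arm has

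$$u_i<r^*-\Delta_i/2. \tag{8}$$

Lemma 3(ii) then gives $\Delta_i<2\Delta$, which is the first assertion.

Put $n=\lceil16\Lambda/\Delta^2\rceil\ge L$. An overrunning arm has count at least $q_i\ge n/5$, so we may assume $n\le5T$. For $L\le s\le5T$, define $x(s)>0$ by

$$e^{-x(s)^2/2}=\frac KT\sqrt{\frac{12s}L}.$$

Then $1\le x(s)\le\frac54\sqrt L$. We claim that, at any selection,

$$\text{if all counts are at most }s,\text{ then }2\sqrt{z_*}\,c_*\ge\sqrt{\ell_m}\ge x(s). \tag{9}$$

It suffices to show $\epsilon_m\ge L/(12s)$, which is clear for $m=0$. For $m\ge1$, the arms active at the start of round $m-1$ received on average at least $n_{m-1}$ pulls in that round, counting the initial pulls in round $0$. Since $\epsilon_{m-1}^2\ge e/T$, (2) gives

$$s\ge n_{m-1}\ge\frac{\log(T/K^2)}{4\epsilon_m}\ge\frac L{12\epsilon_m}.$$

This proves (9).

Consider the first overrun. At that selection $u_*<r^*-\Delta/2$, by (8) if $*$ is active and by Lemma 3(i) otherwise. Since (4) gives $u_*\ge r^*-0.9w(z_*)$, we get $w(z_*)>\Delta/2>w(n)$, and so $z_*<n$. Every other arm has $z_j\le\lceil q_j\rceil\le n$. By (9),

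$$2\sqrt{z_*}\,(r^*-\hat r_*)\ge x(n).$$

**Case (a): $z_*\ge n/L^4$.** Apply Lemma 1 on the interval $[\max\{1,n/L^4\},n]$. This case has probability at most

$$C\sqrt L\,(\log L)\,e^{-x(n)^2/2}\le C\frac KT\sqrt n\,\log L.$$

**Case (b): $z_*<n/L^4$.** Then $n>L^4$, so $s=\lceil n/L^2\rceil$ lies in $[L,n/5]$. Consider the first selection at which the selected arm has count $s$. It occurs no later than the first overrun. At that selection all counts are at most $s$, and $z_*\le s/L^2$.

Also $u_*\le r^*+\frac{13}4w(s)$ at that selection, by (5) if $*$ is active and by Lemma 3(i) otherwise. Hence (9) gives

$$2\sqrt{z_*}\,(r^*-\hat r_*)\ge x(s)-\frac{13}4\sqrt{\frac{Lz_*}s}\ge x(s)-\frac4{\sqrt L}.$$

We have $\frac12(x(s)-4/\sqrt L)^2\ge\frac12x(s)^2-5$. By Lemma 1 on $[1,T]$, this case has probability at most

$$CL^{3/2}e^{-x(s)^2/2}\le C\frac KT\sqrt n.$$

Finally, $\sqrt n\le C\sqrt L/\Delta$. The two cases together have probability at most

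$$\frac{CK\sqrt L\log L}{T\Delta}\le\frac{K\Lambda}{4T\Delta}$$

for $T_0$ large. ∎

### 7.5 Proof of Corollary 1

Take $b=\sqrt{K\log T/T}$ in Theorem 1. This gives

$$\mathbb E[R_T]\le\frac{C_0K^5}{T^{1/4}}+K+18\sqrt{KT\log T}.$$

For $T\ge K^6$, both $K^5/T^{1/4}$ and $K$ are at most $\sqrt{KT}$, which proves the upper bound. For the lower bound, let every sub-optimal arm have gap $\sqrt{K\log T/T}$. Theorem 2 then gives $\mathbb E[R_T]\ge\sqrt{KT\log T}/4800$. ∎
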